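# Sharp Sensitivity Analysis for the Test-Negative Design with a General Unmeasured Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-negative study may remove only part of the confounding caused by health-care-seeking behavior. Kundu, Ding, Wang and Li bounded the causal odds ratio in this design by restricting the prevalence of the residual confounder, its strength, and the heterogeneity of the effect across its levels. Their result requires a binary confounder, or else a restriction on a pooled odds ratio that is generally not a causal effect. We solve the problem for an arbitrary confounder, with heterogeneity restricted level by level. The identified set is a closed interval, and a confounder with three levels attains every point of it. Its endpoints therefore solve a quadratic program of fixed size. Two levels are not enough, and the binary bounds can be too narrow by an arbitrarily large factor. We also find the optimal bounding factors in closed form, for both general and binary confounders, and apply them to published estimates for COVID-19 vaccines.

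## 1. Introduction

The test-negative design estimates vaccine effectiveness by comparing vaccination among patients who test positive and patients who test negative. All of these patients have sought care, so the design is expected to reduce confounding by health-care-seeking behavior (Jackson and Nelson 2013). That behavior has many degrees, however, and recruitment is unlikely to hold it fixed (Sullivan et al. 2016).

Kundu et al. (2024) addressed this concern with three sensitivity parameters. The first, $\delta$, bounds the fraction of participants outside the reference level of the confounder. The second, $\Gamma$, bounds the change in the exposure–outcome table between levels. The third, $\xi$, bounds the change in the causal odds ratio. Their Theorem 5 gives sharp bounds under all three constraints for a binary confounder. They noted that, for a general confounder, noncollapsibility may make the bounds depend on the number of levels. Their Theorem 6 avoids this difficulty by constraining the odds ratio of the table that pools all the nonreference levels. This pooled odds ratio is itself confounded, and it can be far from one when the vaccine has no effect at any level.

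The number of levels matters in other sensitivity models too. Binary confounders are least favorable in the matched-pair model of Wang and Krieger (2006). In contrast, the Cornfield conditions for the risk difference keep weakening as levels are added (Ding and VanderWeele 2014). Jun and Zincenko (2026) index identified sets for the average treatment effect by the number of latent groups. Bounding factors that hold for any number of levels appear in Lee (2011) and Ding and VanderWeele (2016), and Leppälä (2026) treats the odds ratio scale. These results use other sensitivity parameters and do not give sharp bounds for the present model.

We extend Theorem 5 of Kundu et al. (2024) to arbitrary confounders without pooling. Three levels generate the whole identified set, and three is the smallest number with this property. We also determine the largest possible ratio between the observed and causal odds ratios. For fixed $\delta$ and $\xi$, it has order $\Gamma$ for a binary confounder and order $\Gamma^2$ for a general one.

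Section 2 sets up the model. Section 3 characterizes the identified set. Section 4 gives the closed-form bounds and shows that the third level is needed. Section 5 presents two examples, and Section 6 concludes. All proofs are in the supplementary material.

## 2. Framework, notation, and assumptions

### 2.1. The design and the causal odds ratio

We use the framework of Kundu et al. (2024), and condition implicitly on a fixed value of the observed covariates. Let $Z$ be a binary exposure and $Y=Y(Z)$ a binary outcome, with potential outcomes $Y(0)$ and $Y(1)$. Let $T$ indicate inclusion in the study. The unmeasured confounder $U$ may be discrete, continuous or multivariate. Its reference level $0$ is the one that the design aims to select. Define

$$
\mathrm{COR}_u=\frac{\mathbb P(Y(1)=1\mid U=u)/\mathbb P(Y(1)=0\mid U=u)}{\mathbb P(Y(0)=1\mid U=u)/\mathbb P(Y(0)=0\mid U=u)}.
$$

The estimand is $\mathrm{COR}_0$.

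Number the cells $(z,y)=(1,1),(0,0),(1,0),(0,1)$ as $1,2,3,4$. A *table* is a strictly positive probability vector on these cells, and $\Delta$ is the set of tables. For any positive vector $q$, write $\mathrm{OR}(q)=q_1q_2/(q_3q_4)$. Ratios of vectors and inequalities between vectors are coordinatewise.

Let $\pi$ be the distribution of $(Z,Y)$ given $T=1$, and let $p^u$ be its distribution given $U=u$ and $T=1$. We assume that these belong to $\Delta$. Only $\pi$ is observed.

**Assumption 1.** (i) $Z\perp\!\!\!\perp Y(z)\mid U$ for $z=0,1$; (ii) $Z\perp\!\!\!\perp T\mid Y,U$.

The following facts are contained in Lemmas A1 and A2 of Kundu et al. (2024). They reduce the causal problem to one about mixtures of tables.

**Proposition 1.** Under Assumption 1, $\mathrm{COR}_u=\mathrm{OR}(p^u)$. Conversely, any finite collection of tables $p^u$ and probabilities $\mathbb P(U=u\mid T=1)$ arises from a distribution that satisfies Assumption 1.

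### 2.2. Constraints on the unmeasured confounding

Fix $0<\delta<1$, $1<\Gamma<\infty$ and $1\le\xi\le\Gamma^4$.

**Assumption 2.** $\mathbb P(U\ne0\mid T=1)\le\delta$.

**Assumption 3.** $p^0/\Gamma\le p^u\le\Gamma p^0$ for every $u$.

**Assumption 4.** $1/\xi\le \mathrm{COR}_u/\mathrm{COR}_0\le\xi$ for every $u$.

Assumption 3 implies Assumption 4 with $\xi=\Gamma^4$, so larger values of $\xi$ add nothing. The choice $\xi=1$ is the usual model of a common conditional odds ratio.

Let $\Theta$ be the set of values of $\mathrm{COR}_0$ over all distributions that produce $\pi$ and satisfy Assumptions 1–4. The range of $U$ is unrestricted.

## 3. Sensitivity analysis with a general unmeasured confounder

**Theorem 1.** For every $\pi\in\Delta$, the identified set $\Theta$ is a closed interval $[\underline{\mathrm{COR}}_0,\overline{\mathrm{COR}}_0]$, and the following hold.

(i) Every point of $\Theta$ is attained by a distribution with
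$$U\in\{0,1,2\},\qquad \mathbb P(U\ne0\mid T=1)=\delta,\qquad \mathrm{COR}_1=\mathrm{COR}_2.$$

(ii) The lower endpoint is the minimum of $\mathrm{OR}(p)$ over $p,q,q'\in\Delta$ and $\lambda\in[0,1]$, subject to
$$
\begin{gathered}
\pi=(1-\delta)p+\delta\{\lambda q+(1-\lambda)q'\},\\
p/\Gamma\le q\le\Gamma p,\qquad p/\Gamma\le q'\le\Gamma p,\\
\mathrm{OR}(q)\le\xi\,\mathrm{OR}(p),\qquad \mathrm{OR}(q')\le\xi\,\mathrm{OR}(p).
\end{gathered}\tag{1}
$$

(iii) The upper endpoint is the reciprocal of the minimum in (ii) after $Z$ is replaced by $1-Z$.

Introducing variables for the odds ratios and for products of two cells turns (1) into a quadratically constrained program. It has one more latent table than the program of Kundu et al. (2024), and it gives sharp bounds over all confounders. In particular, the identified set is the same for every number of levels from three upward.

When $\xi=\Gamma^4$, the last line of (1) is redundant and the bounds reduce to those in their Theorems 3 and 4. The interval also remains valid if their pooled constraint is assumed in place of Assumption 4. In that case, merging the nonreference levels gives two tables that satisfy our constraints and leaves $p^0$ unchanged.

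We briefly describe the proof. For a fixed reference table $p$, the other levels contribute a point in the convex hull of a three-dimensional polytope cut by a quadratic inequality. Carathéodory's theorem thus shows at once that five levels suffice, so the difficulty lies in finding the exact number. Santana and Dey (2018) studied such convex hulls for a fixed polytope, whereas here the polytope moves with the unknown $p$. We show that a triangular face of the hull forces a specific pattern of active constraints. The pattern yields a way to move $p$ that preserves both $\mathrm{OR}(p)$ and feasibility. At a suitably extremal $p$ no such move exists, and two nonreference levels suffice.

**Remark 1.** Suppose that Assumption 2 is weakened to $\mathbb P(U=0\mid T=1)>0$. The identified set is then the increasing union of the intervals for $\delta<1$, so three levels still suffice.

**Remark 2.** For categorical exposures and outcomes, one restricts the study to the two exposure levels and two outcome values being compared, as in Section 6 of Kundu et al. (2024). They prove the analogue of Proposition 1 for that setting. Our results then apply to the restricted table.

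## 4. Closed-form bounds

### 4.1. Optimal bounding factors

Theorem 1 uses the whole observed table. We next give bounds that use only its odds ratio. Let $f_w(t)=1-w+wt$. For a positive vector $r\in\mathbb R^4$, define

$$
\Phi_w(r)=\frac{\{f_w(r_1)+f_w(r_2)\}^2}{4f_w(r_3)f_w(r_4)},\qquad
\Phi^{\rm bin}_w(r)=\frac{f_w(r_1)f_w(r_2)}{f_w(r_3)f_w(r_4)}.
$$

Let $\mathcal V$ be the following set of at most two vectors:

$$
\mathcal V=\begin{cases}
\{(\Gamma,\Gamma^{-1},\xi^{-1/2},\xi^{-1/2})\}, & 1\le\xi\le\Gamma,\\[2pt]
\{(\Gamma,\Gamma^{-1},\xi^{-1/2},\xi^{-1/2}),\ (\Gamma,\Gamma,\Gamma^2/\xi,1)\}, & \Gamma<\xi\le\Gamma^2,\\[2pt]
\{(\Gamma,\xi/\Gamma^3,\Gamma^{-1},\Gamma^{-1}),\ (\Gamma,\Gamma,\Gamma\xi^{-1/2},\Gamma\xi^{-1/2})\}, & \Gamma^2<\xi\le\Gamma^4.
\end{cases}
$$

Set
$$
B=\max_{r\in\mathcal V}\Phi_\delta(r),\qquad
B^{\rm bin}=\max_{0\le w\le\delta}\ \max_{r\in\mathcal V}\Phi_w^{\rm bin}(r).
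$$

**Theorem 2.** Suppose that Assumptions 1–4 hold.

(i) For a general confounder,
$$\mathrm{OR}(\pi)/B\le\mathrm{COR}_0\le B\cdot\mathrm{OR}(\pi).\tag{2}$$
Neither inequality holds for all $\pi$ with a smaller constant.

(ii) For a binary confounder, the same statements hold with $B^{\rm bin}$ in place of $B$.

The vectors in $\mathcal V$ are the least favorable ratios $p^u/p^0$. A third level allows such a vector to be mixed with the copy in which its first two coordinates are exchanged. This replaces a geometric mean in $\Phi_w^{\rm bin}$ by an arithmetic mean in $\Phi_w$.

When $\xi\le\Gamma$, the general factor is
$$
B=\left\{\frac{1-\delta+\delta(\Gamma+\Gamma^{-1})/2}{1-\delta+\delta/\sqrt\xi}\right\}^2.\tag{3}
$$

The factor does not depend on the data. Hence any confidence interval $[L_1,L_2]$ for $\mathrm{OR}(\pi)$ gives the interval $[L_1/B,\,BL_2]$ for $\mathrm{COR}_0$, with at least the same coverage.

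### 4.2. Comparison with a binary confounder

**Proposition 2.** If $\xi\le\Gamma$, then $B>B^{\rm bin}$, and
$$
B^{\rm bin}\le\frac{\xi(\Gamma+1)^2}{4\Gamma},\qquad B\ge\frac{\delta^2\Gamma^2}{4}.
$$
For each $\kappa<B/B^{\rm bin}$, there is a table $\pi$ for which $\overline{\mathrm{COR}}_0$ exceeds $\kappa$ times the sharp upper bound for a binary confounder.

Thus the number three in Theorem 1 cannot be lowered. For fixed $\delta$ and $\xi$, the ratio $B/B^{\rm bin}$ tends to infinity with $\Gamma$.

## 5. Illustration

We first show that the third level can change the conclusion of a study. Let $Z$ and $Y$ be independent within each level of $U$, with the following distribution among participants.

| $u$ | $\mathbb P(U=u)$ | $\mathbb P(Z=1\mid U=u)$ | $\mathbb P(Y=1\mid U=u)$ |
|---|---|---|---|
| 0 | 0.50 | 0.05 | 0.05 |
| 1 | 0.25 | 0.40 | 0.01 |
| 2 | 0.25 | 0.01 | 0.40 |

Every causal odds ratio equals one, and Assumptions 2–4 hold with $(\delta,\Gamma,\xi)=(1/2,9,1)$. The observed table is
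$$\pi=(0.00325,\ 0.74825,\ 0.12425,\ 0.12425),$$
with odds ratio about $0.158$.

Here $B^{\rm bin}=25/9$. The binary program with these parameters therefore gives an upper bound below $0.44$, which suggests an effectiveness above 56% for a vaccine with no effect. This does not contradict Kundu et al. (2024), because their pooled constraint fails in the example. It shows that homogeneous causal effects do not justify that constraint.

We next consider the mRNA vaccine data of Thompson et al. (2021). Assuming a perfect design, Kundu et al. (2024) report 95% confidence intervals for effectiveness with lower limits of 91.01% for hospitalized patients and 90.54% for emergency or urgent care patients. They use the sensitivity parameters $(\delta,\Gamma,\xi)=(0.1,3.5,3.5)$, for which (3) gives $B\approx1.305$. The two lower limits become 88.2% and 87.6%, rounded down. Raising $\delta$ to $0.3$ gives $B\approx2.172$, with limits of 80.4% and 79.4%. These limits hold for any confounder that satisfies Assumptions 1–4.

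## 6. Conclusion

Effect heterogeneity can be restricted at every level of a general confounder at the cost of one additional latent table. Three levels recover the full identified set, and the worst-case bias has a closed form.

Two questions remain. For a particular observed table, the sharp endpoints are given by a nonconvex program, for which we have no general closed-form solution. We have also shown that the third level is needed for some tables whenever $\xi\le\Gamma$, but we have not classified all the cases in which two levels suffice.

---

# Supplementary Material

## A1. Notation and proof of Proposition 1

Write $\varepsilon=(1,1,-1,-1)$. For $p\in\Delta$, define

$$
\mathcal P_p=\{q\in\Delta:p/\Gamma\le q\le\Gamma p\},\qquad
\mathcal S_p=\{q\in\mathcal P_p:\mathrm{OR}(q)\le\xi\,\mathrm{OR}(p)\},
$$
$$
m(p)=\frac{\pi-(1-\delta)p}{\delta},\qquad
\mathcal F_\theta=\{p\in\Delta:\mathrm{OR}(p)=\theta,\ m(p)\in\operatorname{conv}\mathcal S_p\}.
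$$

Interiors and boundaries are relative to the hyperplane $\sum_iq_i=1$. At $q\in\mathcal P_p$, cell $i$ is *low* if $q_i=p_i/\Gamma$ and *high* if $q_i=\Gamma p_i$.

Let $\mathcal S_p^\circ$ be the set of interior points $q$ of $\mathcal P_p$ with $\mathrm{OR}(q)<\xi\,\mathrm{OR}(p)$. This set is open. Each of its points belongs to $\mathcal S_{p'}$ for all $p'$ near $p$.

If $m(p)\in\mathcal P_p$, then $p\ge\pi/\Gamma$. Every point of $\operatorname{conv}\mathcal S_p$ is a mixture of four points of $\mathcal S_p$, by Carathéodory's theorem. Passing to convergent subsequences of these points and their weights shows that $\bigcup_\theta\mathcal F_\theta$ and each $\mathcal F_\theta$ are compact.

Call $h\in\mathbb R^4$ a *tilt* at $p$ if $p\cdot h=\varepsilon\cdot h=0$. The associated curve
$$
p_i(t)=\frac{p_ie^{th_i}}{\sum_jp_je^{th_j}}\tag{A1}
$$
satisfies $\mathrm{OR}(p(t))=\mathrm{OR}(p)$ and $p_i'(0)=p_ih_i$.

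We will use the identity
$$
f_w(a)f_w(b)=(1-w)^2+w(1-w)(a+b)+w^2ab.\tag{A2}
$$

We also use the Fenchel–Bunt theorem (Hiriart-Urruty and Lemaréchal 2001, Section A.1.3): if a subset of $\mathbb R^n$ has at most $n$ connected components, then each point of its convex hull is a convex combination of $n$ of its points.

**Proof of Proposition 1.** By Assumption 1(i), $\mathrm{COR}_u$ is the odds ratio of $(Z,Y)$ given $U=u$. By Assumption 1(ii), conditioning further on $T=1$ multiplies cell $(z,y)$ by a factor that does not depend on $z$. These factors cancel in the odds ratio.

For the converse, take $T=1$ and draw $U$ with the prescribed probabilities. Given $U=u$, draw $Z$, $Y(0)$ and $Y(1)$ independently. Give $Z$ its marginal law under $p^u$, and give $Y(z)$ the law of $Y$ given $Z=z$ under $p^u$. ∎

## A2. Proof of Theorem 1

Lemma A1 relates $\Theta$ to the sets $\mathcal F_\theta$. Lemmas A2–A5 reduce the number of levels. Lemma A6 restores the lower constraint in Assumption 4, and Lemma A7 rules out gaps in $\Theta$.

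### A2.1. Mixtures and perturbations

**Lemma A1.** If $\theta\in\Theta$, then $\mathcal F_\theta\ne\emptyset$.

**Proof.** Take a compatible distribution with $\mathrm{COR}_0=\theta$. Let $p=p^0$, let $\omega$ be the law of $U$ given $T=1$, and let $w=\omega(U\neq0)\le\delta$. Then
$$
m(p)=\frac{\delta-w}{\delta}\,p+\frac1\delta\int_{u\ne0}p^u\,d\omega(u).\tag{A3}
$$
By Proposition 1, this is the mean of a probability distribution on the compact set $\mathcal S_p$. It therefore lies in $\operatorname{conv}\mathcal S_p$. ∎

Suppose that $q$ maximizes a linear function $\ell\cdot q$ over $\mathcal S_p$ and that $\mathrm{OR}(q)=\xi\,\mathrm{OR}(p)$. A *multiplier* at $q$ is a triple $(\alpha,\beta,\nu)\in[0,\infty)\times\mathbb R\times\mathbb R^4$ such that
$$
(\ell_i-\beta)q_i=\alpha\varepsilon_i+\nu_i\qquad(1\le i\le4),\tag{A4}
$$
where $\nu_i\ge0$ for high cells, $\nu_i\le0$ for low cells, and $\nu_i=0$ for the other cells.

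**Lemma A2.** Let $p\in\Delta$.

(i) If $q\in\mathcal P_p$ and $\mathrm{OR}(q)\ge\mathrm{OR}(p)$, then cells 1 and 2 are not both low at $q$, and cells 3 and 4 are not both high.

(ii) The set $\mathcal S_p^\circ$ is dense in $\mathcal S_p$.

(iii) For $q$ and $\ell$ as in the preceding definition, a multiplier exists. Suppose that a tilt $h$ satisfies $\nu\cdot h>0$ for every multiplier at $q$. Then there is a vector $v$ with $\ell\cdot v>0$ such that $q+tv\in\mathcal S_{p(t)}$ for all small $t>0$.

**Proof.** (i) Put $r=q/p$, so that $r_1r_2\ge r_3r_4$. If $r_1=r_2=1/\Gamma$, then all four ratios equal $1/\Gamma$. If $r_3=r_4=\Gamma$, then all four equal $\Gamma$. Both contradict $\sum_i q_i=1$.

(ii) If $\mathrm{OR}(q)<\xi\,\mathrm{OR}(p)$, move $q$ slightly toward $p$. Otherwise, use (i) to choose $i\in\{1,2\}$ that is not low and $j\in\{3,4\}$ that is not high. Put
$$v^0=e_j-e_i+\eta(p-q),$$
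where the $e_k$ are unit vectors and $\eta>0$ is small. The coordinates of $v^0$ sum to zero, are positive on low cells, and are negative on high cells. Also $\sum_k\varepsilon_kv_k^0/q_k<0$. Hence $q+tv^0\in\mathcal S_p^\circ$ for small $t>0$.

(iii) For any tilt $h$, consider maximizing $\ell\cdot v$ subject to
$$
\sum_iv_i=0,\qquad \sum_i\frac{\varepsilon_iv_i}{q_i}\le0,\qquad
\frac{v_i}{q_i}\le h_i\ \ (i\text{ high}),\qquad \frac{v_i}{q_i}\ge h_i\ \ (i\text{ low}).
$$
The dual linear program minimizes $\nu\cdot h$ over the multipliers.

A large multiple of $v^0$ is primal feasible. Adding any positive multiple of $v^0$ to a feasible vector makes all the inequalities strict. A strictly feasible $v$ satisfies $q+tv\in\mathcal S_{p(t)}$ for small $t>0$, by first-order expansion.

For $h=0$, the maximality of $q$ therefore makes the primal value zero. By duality, a multiplier exists. For the given $h$, both programs are then feasible. Their common value is attained in the dual, so it is positive. Adding a small multiple of $v^0$ to a primal solution gives the required $v$. ∎

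### A2.2. Faces of the convex hull

Call a point *$p$-simple* if it is a convex combination of two points of $\mathcal S_p$, which may coincide.

**Lemma A3.** Every point of $\operatorname{conv}\mathcal S_p$ on the boundary of $\mathcal P_p$ is $p$-simple.

**Proof.** Put $\tau=\xi\,\mathrm{OR}(p)$. The point lies on a face $\{q_i=\kappa\}$ of $\mathcal P_p$, so it belongs to the convex hull of $\mathcal S'=\mathcal S_p\cap\{q_i=\kappa\}$. By symmetry, it suffices to treat $i=1$ and $i=3$.

If $i=1$, the odds ratio constraint becomes
$$
(q_3+\kappa/\tau)(q_4+\kappa/\tau)\ge\kappa(1-\kappa)/\tau+\kappa^2/\tau^2 .
$$
Thus $\mathcal S'$ is convex, and it contains the point.

If $i=3$, moving mass from cells 1 and 2 to cell 4 lowers the odds ratio. Every point of $\mathcal S'$ is therefore connected within $\mathcal S'$ to a point with
$$q_4=\min\{\Gamma p_4,\ 1-\kappa-(p_1+p_2)/\Gamma\}.$$
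The points of the face with this value of $q_4$ form a segment, possibly a single point. On that segment $q_3q_4$ is constant and $q_1q_2$ is concave. Its intersection with $\mathcal S'$ thus has at most two components, and so does $\mathcal S'$. Now apply the Fenchel–Bunt theorem in the plane $\{q_3=\kappa\}$. ∎

**Lemma A4.** Let $m$ be an interior point of $\mathcal P_p$ that lies on the boundary of $\operatorname{conv}\mathcal S_p$ and is not $p$-simple. Choose $\ell\ne0$ with $\ell\cdot m=0$ and $\ell\cdot q\le0$ on $\mathcal S_p$.

Then $m$ is a mixture, with positive weights, of three affinely independent points $a,b,c\in\mathcal S_p$. Each has odds ratio $\xi\,\mathrm{OR}(p)$ and lies in the plane $\ell\cdot q=0$. After possibly exchanging cells 1 and 2, and possibly exchanging cells 3 and 4, the following hold for the tilt
$$
h=(0,\ h_3+h_4,\ h_3,\ h_4),\qquad h_3=-\frac1{p_2+p_3},\qquad h_4=\frac1{p_2+p_4}.
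$$

(i) $m_3/p_3<m_4/p_4$.

(ii) $\sum_i\ell_ip_ih_i>0$.

(iii) $\nu\cdot h>0$ for every multiplier at $a$, $b$ or $c$.

**Proof.** Put $\tau=\xi\,\mathrm{OR}(p)$, and define
$$Q(q)=q_1q_2-\tau q_3q_4,\qquad \mathcal W=\{q\in\mathcal P_p:\ell\cdot q=0\}.$$

*Step 1: the three points.* Since $m$ is interior to $\mathcal P_p$, some $q^+\in\mathcal P_p$ has $\ell\cdot q^+>0$. If $Q$ were negative at a point of $\mathcal W$, a small move from that point toward $q^+$ would contradict the choice of $\ell$. Hence $Q\ge0$ on $\mathcal W$, and $Q=0$ on $\mathcal S_p\cap\mathcal W$.

The point $m$ belongs to the convex hull of the planar set $\mathcal S_p\cap\mathcal W$ and is not $p$-simple. Carathéodory's theorem thus gives three affinely independent points $a,b,c$ with positive weights.

For two distinct points $q,q'$ among these, put $G_{qq'}=Q(q+q')\ge0$. Then $Q(sq+s'q')=ss'G_{qq'}$. If $G_{qq'}=0$, the segment between $q$ and $q'$ lies in $\mathcal S_p$, which would make $m$ $p$-simple. So $G_{qq'}>0$.

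*Step 2: order and signs.* A table with $Q(q)=0$ has the form
$$
q=(xy,\ \tau,\ y,\ x)/D,\qquad D=xy+\tau+x+y,\qquad x,y>0.
$$
In these coordinates,
$$G_{qq'}=\frac{\tau(x-x')(y-y')}{DD'}.$$
We can therefore label the points so that both $x$ and $y$ increase strictly along $a,b,c$. The coordinate $q_1$ increases in $x$ and $y$, while $q_2$ decreases in both. Hence
$$
a_1<b_1<c_1,\qquad a_2>b_2>c_2.\tag{A5}
$$

For $i\in\{1,2\}$ and $j\in\{3,4\}$, define
$$A_{ij}(q)=\frac{\ell_iq_i+\ell_jq_j}{q_i+q_j}.$$
At each of the three points, $A_{14}$ has the sign of $\ell_1y+\ell_4$, and $A_{13}$ has the sign of $\ell_1x+\ell_3$. Each point also satisfies $\ell_1xy+\ell_2\tau+\ell_3y+\ell_4x=0$. Subtracting two of these equations gives
$$
(x'-x)(\ell_1y+\ell_4)+(y'-y)(\ell_1x'+\ell_3)=0.
$$
Thus $\operatorname{sign}A_{14}(q)=-\operatorname{sign}A_{13}(q')$ whenever $q\ne q'$.

Comparing any two points with the third shows that $A_{14}$ has the same sign at all three points, and that $A_{13}$ has the opposite sign. If this sign were zero, the distinct values of $x$ and $y$ would give $\ell_1=\ell_3=\ell_4=0$, and then $\ell=0$. So the sign is nonzero.

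Since $\ell\cdot q=0$, the sign of $A_{23}$ is opposite to that of $A_{14}$, and the sign of $A_{24}$ is opposite to that of $A_{13}$. After exchanging cells 3 and 4 if necessary,
$$
A_{13}<0,\quad A_{23}<0,\quad A_{14}>0,\quad A_{24}>0\qquad\text{at }a,b,c.\tag{A6}
$$
Exchanging cells 1 and 2, together with the names $a$ and $c$, preserves (A5) and (A6). We may thus also assume $b_1\le b_2$.

Adding two equations in (A4) shows that every multiplier at $q\in\{a,b,c\}$ satisfies
$$
\nu_i+\nu_j=(q_i+q_j)\{A_{ij}(q)-\beta\},\qquad i\in\{1,2\},\ j\in\{3,4\}.\tag{A7}
$$

*Step 3: active constraints.* We examine each point with an arbitrary multiplier at that point.

*At $b$.* By (A5), cells 1 and 2 are neither low nor high, so $\nu_1=\nu_2=0$. Suppose that at most one of cells 3 and 4 is at a bound. Then some nonzero $v=s(a-b)+s'(c-b)$ satisfies $b+tv\in\mathcal W$ for all small $|t|$. We have
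$$
0\le Q(b+tv)=t(1-ts-ts')(sG_{ab}+s'G_{bc})+t^2ss'G_{ac}.
$$
The linear term must vanish, so $sG_{ab}+s'G_{bc}=0$. This forces $ss'<0$, and then $Q(b+tv)<0$ for $t\ne0$, a contradiction. Hence cells 3 and 4 are both at bounds.

On the surface $Q=0$,
$$(q_1-q_2)^2=(1-q_3-q_4)^2-4\tau q_3q_4,$$
and the right side decreases in $q_3$ and $q_4$. Since $a_2-a_1>b_2-b_1\ge0$, it follows that
$$
a_3<b_3\quad\text{or}\quad a_4<b_4.\tag{A8}
$$
So cells 3 and 4 are not both low at $b$. They are not both high, by Lemma A2(i). If cell 3 were high and cell 4 low, (A7) would give $A_{23}(b)\ge\beta\ge A_{24}(b)$, contrary to (A6). Thus cell 3 is low and cell 4 is high at $b$, and (A7) gives
$$
A_{23}(b)\le\beta\le A_{24}(b).\tag{A9}
$$

*At $a$.* Cell 3 is low at $b$, so (A8) gives $a_4<b_4$. Together with (A5), this implies $\nu_1\le0$, $\nu_2\ge0$ and $\nu_4\le0$. By (A6) and (A7),
$$
\beta\ge A_{14}(a)>0>A_{23}(a).\tag{A10}
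$$
Hence $\nu_2+\nu_3<0$. So $\nu_3<0$, and cell 3 is low at $a$. Equation (A4) now gives
$$
\ell_2\ge\beta\ge\max(\ell_3,\ell_4).\tag{A11}
$$

*At $c$.* Cell 3 is not low here, since otherwise it would be low at $m$. With (A5), this gives $\nu_1\ge0$, $\nu_2\le0$ and $\nu_3\ge0$. Therefore
$$\beta\le A_{13}(c)<0<A_{24}(c),$$
and $\nu_2+\nu_4>0$. So cell 4 is high at $c$. By Lemma A2(i), cell 3 is not high, and thus $\nu_3=0$. It follows that $\nu_2+\nu_3\le0$, and
$$
A_{23}(c)\le\beta\le A_{24}(c).\tag{A12}
$$

We have shown that cell 3 is low at $a$ and $b$, and that cell 4 is high at $b$ and $c$. So $q_3/p_3\le q_4/p_4$ at all three points, with strict inequality at $b$. This proves (i).

*Step 4: the tilt.* At $b$ we have $b_3/b_2\le p_3/p_2$ and $b_4/b_2\ge p_4/p_2$. Since $\ell_2\ge\max(\ell_3,\ell_4)$,
$$
A_{23}(p)\le A_{23}(b)<0<A_{24}(b)\le A_{24}(p).
$$
Hence $\sum_i\ell_ip_ih_i=A_{24}(p)-A_{23}(p)>0$, which proves (ii).

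For (iii), take $q\in\{a,b,c\}$ and put $\rho_j=(q_2+q_j)/(p_2+p_j)$ for $j=3,4$. By (A7),
$$
\nu\cdot h=\rho_3\{\beta-A_{23}(q)\}+\rho_4\{A_{24}(q)-\beta\}.\tag{A13}
$$
This is positive at $b$ and $c$, by (A6), (A9) and (A12). By (A10), it is also positive at $a$ if $\beta\le A_{24}(a)$.

It remains to treat $q=a$ with $\beta>A_{24}(a)$. Then $\nu_2+\nu_4<0$, so cells 3 and 4 are both low at $a$. If $\rho_3\ge\rho_4$, then (A10) and (A13) give
$$\nu\cdot h\ge\rho_4\{A_{24}(a)-A_{23}(a)\}>0.$$
If $\rho_3<\rho_4$, use $a_j=p_j/\Gamma$ to write
$$
\rho_j\{\ell_2-A_{2j}(a)\}=\frac{(\ell_2-\ell_j)a_j}{p_2+p_j}=\frac{\ell_2-A_{2j}(p)}{\Gamma}\qquad(j=3,4).
$$
Substitution into (A13) gives
$$
\nu\cdot h=\frac{A_{24}(p)-A_{23}(p)}{\Gamma}+(\ell_2-\beta)(\rho_4-\rho_3),
$$
which is positive by (ii) and (A11). ∎

### A2.3. Reduction to three levels

**Lemma A5.** If $\mathcal F_\theta\ne\emptyset$, then $m(p)$ is $p$-simple for some $p\in\mathcal F_\theta$.

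**Proof.** Let $d(p)=\log(p_3/\pi_3)-\log(p_4/\pi_4)$. Among the minimizers of $|d|$ on the compact set $\mathcal F_\theta$, choose $p$ with the largest $p_1$. Suppose that $m=m(p)$ is not $p$-simple.

First suppose that $m$ is interior to $\operatorname{conv}\mathcal S_p$. By Lemma A2(ii), it is then interior to the convex hull of finitely many points of $\mathcal S_p^\circ$. Hence every $p'$ near $p$ with odds ratio $\theta$ belongs to $\mathcal F_\theta$. Take $p'$ proportional to $(s^2p_1,p_2,sp_3,sp_4)$, with $s$ slightly above one. This table has odds ratio $\theta$, the same value of $d$, and a larger first coordinate. That contradicts the choice of $p$.

So $m$ lies on the boundary of $\operatorname{conv}\mathcal S_p$. By Lemma A3, it is interior to $\mathcal P_p$. Apply Lemma A4, making the same exchanges of cells in $\pi$. These exchanges preserve odds ratios and $|d|$.

Since $\pi_i/p_i=1-\delta+\delta m_i/p_i$, Lemma A4(i) gives $d(p)>0$. Along the curve (A1),
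$$d(p(t))=d(p)+t(h_3-h_4).$$
Thus $|d(p(t))|<|d(p)|$ for small $t>0$. We obtain a contradiction by showing that $p(t)\in\mathcal F_\theta$.

For small $t>0$, Lemmas A2(iii) and A4(iii) give points $a(t),b(t),c(t)\in\mathcal S_{p(t)}$ on which $\ell$ is positive, and which converge to $a,b,c$ as $t\to0$. Fix $g\in\mathcal S_p^\circ$. Then $\ell\cdot g<0$, and $g\in\mathcal S_{p(t)}$ for small $t$. The points $a,b,c,g$ are affinely independent, so we can write
$$
m(p(t))=\lambda_1(t)a(t)+\lambda_2(t)b(t)+\lambda_3(t)c(t)+\lambda_4(t)g,\qquad\sum_k\lambda_k(t)=1.
$$
The first three coefficients are positive for small $t$, by continuity. Lemma A4(ii) gives $\ell\cdot m(p(t))<0$ for small $t>0$. Applying $\ell$ to the display then shows that $\lambda_4(t)>0$. Hence $m(p(t))\in\operatorname{conv}\mathcal S_{p(t)}$, as required. ∎

**Lemma A6.** Let $\theta\le\mathrm{OR}(\pi)$ and $\mathcal F_\theta\ne\emptyset$. Then there are $p\in\Delta$, $q,q'\in\mathcal P_p$ and $\lambda\in(0,1)$ such that
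$$
\mathrm{OR}(p)=\theta,\qquad m(p)=\lambda q+(1-\lambda)q',\qquad \theta\le\mathrm{OR}(q)=\mathrm{OR}(q')\le\xi\theta.
$$

**Proof.** Take $p$ from Lemma A5. If $\mathrm{OR}(m(p))>\xi\theta$, move each of the two points toward $m(p)$ until its odds ratio equals $\xi\theta$. The point $m(p)$ stays strictly between them. If $\theta\le\mathrm{OR}(m(p))\le\xi\theta$, take $q=q'=m(p)$.

In the remaining case, the compact set
$$
\mathcal D=\{p\in\Delta:\mathrm{OR}(p)=\theta,\ m(p)\in\mathcal P_p,\ \mathrm{OR}(m(p))\le\theta\}
$$
is nonempty. Write $r=m(p)/p$, and choose a new $p\in\mathcal D$ that minimizes $|r_1-r_2|$. It suffices to show that $\mathrm{OR}(m(p))=\theta$, since we can then take $q=q'=m(p)$.

Suppose instead that $r_1r_2<r_3r_4$. Since $\pi_i/p_i=f_\delta(r_i)$ and $\theta\le\mathrm{OR}(\pi)$, we have
$$f_\delta(r_1)f_\delta(r_2)\ge f_\delta(r_3)f_\delta(r_4).$$
By (A2), $r_1+r_2>r_3+r_4$. Consequently,
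$$(s-r_1)(s-r_2)<(s-r_3)(s-r_4)\qquad\text{for all }s>0.$$
Taking $s=r_3$ and $s=r_4$ shows that both lie strictly between $r_1$ and $r_2$.

Say $r_1>r_2$. Use the tilt
$$h=(h_1,\ h_2,\ h_1+h_2,\ 0),\qquad h_1=\frac1{p_1+p_3},\qquad h_2=-\frac1{p_2+p_3}.$$
For small $t>0$, the ratio $r_1$ decreases and $r_2$ increases. The ratios $r_3$ and $r_4$ stay strictly inside their bounds, and $r_1r_2<r_3r_4$ persists. So $p(t)\in\mathcal D$ has a smaller value of $|r_1-r_2|$, a contradiction. ∎

### A2.4. The identified set

**Lemma A7.** If $\theta<\mathrm{OR}(\pi)$ and $\mathcal F_\theta\ne\emptyset$, then $\mathcal F_{\theta'}\ne\emptyset$ for all $\theta'>\theta$ sufficiently close to $\theta$.

**Proof.** Take the representation in Lemma A6. Put $r^1=q/p$, $r^2=q'/p$, and
$$(\omega_0,\omega_1,\omega_2)=(1-\delta,\ \delta\lambda,\ \delta(1-\lambda)).$$
We vary $r^1$ and $r^2$ while keeping these weights fixed. Define
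$$
M_i=\omega_0+\omega_1r_i^1+\omega_2r_i^2,\qquad H_k=\sum_i\frac{\pi_i\omega_kr_i^k}{M_i}\quad(k=1,2).
$$
Initially $(H_1,H_2)=(\omega_1,\omega_2)$. Whenever this equation holds, the vectors $(\pi_ir_i^k/M_i)_i$ for $k=1,2$ sum to one, and hence so does $\pi/M$. These three tables mix to $\pi$ with the given weights.

By Lemma A2(i), each $r^k$ has a coordinate in $\{1,2\}$ that can be lowered, and a coordinate in $\{3,4\}$ that can be raised, within $[1/\Gamma,\Gamma]$. Let $x\in\mathbb R^4$ record the sizes of these four changes. Differentiation gives
$$
\frac{\partial(H_1,H_2)}{\partial r_i^1}=\frac{\pi_i\omega_1}{M_i^2}\,(\omega_0+\omega_2r_i^2,\ -\omega_2r_i^2),
$$
and a symmetric formula holds for $r^2$. Since $\omega_0>0$, the four columns of the Jacobian with respect to $x$ are positive multiples of
$$
(1,-\gamma_1),\quad(-1,\gamma_2),\quad(-\gamma_3,1),\quad(\gamma_4,-1),\qquad 0<\gamma_j<1.
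$$

Suppose that $y\in\mathbb R^2$ has a nonnegative inner product with all four columns. With $\gamma=\max_j\gamma_j<1$, we get $|y_1|\le\gamma|y_2|$ and $|y_2|\le\gamma|y_1|$. So $y=0$, and the columns generate $\mathbb R^2$ as a convex cone. In particular, the Jacobian has rank two. Writing the negative of the sum of the columns as a nonnegative combination of them gives a strictly positive vector in its kernel.

The implicit function theorem now gives a smooth curve $x(t)$ with $x(0)=0$ and $x'(0)>0$, along which $(H_1,H_2)=(\omega_1,\omega_2)$. For small $t>0$, both $r^k$ stay in $[1/\Gamma,\Gamma]^4$ and their odds ratios decrease. The odds ratio of $M$ decreases strictly. Thus $\pi/M\in\mathcal F_{\theta(t)}$, where
$$\theta(t)=\mathrm{OR}(\pi)/\mathrm{OR}(M)>\theta.$$
The function $\theta(t)$ is continuous and $\theta(0)=\theta$, so the claim follows. ∎

**Proof of Theorem 1.** Let $I=\{\theta\le\mathrm{OR}(\pi):\mathcal F_\theta\ne\emptyset\}$. Lemma A1 gives $\Theta\cap(0,\mathrm{OR}(\pi)]\subseteq I$. Lemma A6 and Proposition 1 give the reverse inclusion, with a distribution of the form stated in (i).

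The set $I$ is compact. It contains $\mathrm{OR}(\pi)$, as the choice $p=\pi$ shows. If $I$ had a gap, Lemma A7 would fail at the left endpoint of that gap. So $I=[\min I,\mathrm{OR}(\pi)]$.

Every feasible point of (1) has $p\in\mathcal F_{\mathrm{OR}(p)}$, and hence $\mathrm{OR}(p)\ge\min I$. Lemma A6 supplies a feasible point with equality. This proves (ii).

Replacing $Z$ by $1-Z$ preserves Assumptions 1–4 and inverts every odds ratio. The same argument therefore describes $\Theta\cap[\mathrm{OR}(\pi),\infty)$. This proves (iii), completes (i), and shows that $\Theta$ is a closed interval. ∎

## A3. Proofs of Theorem 2 and Proposition 2

Under Assumptions 1, 3 and 4, every ratio $p^u/p^0$ belongs to
$$
\mathcal R=\{r\in[1/\Gamma,\Gamma]^4:\mathrm{OR}(r)\le\xi,\ \min_ir_i\le1\}.
$$
The last condition holds because both tables sum to one. Direct inspection shows that $\mathcal V\subset\mathcal R$ and that $\mathrm{OR}(r)=\xi$ on $\mathcal V$.

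**Lemma A8.** For $0<w<1$, each of $\Phi_w$ and $\Phi_w^{\rm bin}$ attains its maximum over $\mathcal R$ on $\mathcal V$.

**Proof.** Write $f=f_w$, and let $\Phi$ be either function. We regard its denominator as $f(r_3)f(r_4)$. Its numerator is then the squared arithmetic or geometric mean of $f(r_1)$ and $f(r_2)$.

By (A2), $f(a)f(b)$ increases with $a+b$ when $ab$ is fixed. In particular, $f(a)f(b)\ge f(\sqrt{ab})^2$. We also have
$$
f(ab)-f(a)f(b)=w(1-w)(a-1)(b-1).\tag{A14}
$$

Take $r\in\mathcal R$ and put $s=\sqrt{r_1r_2}$. For fixed $s$, the numerator increases with $r_1+r_2$. It is therefore largest at $(r_1,r_2)=(\Gamma s^2,1/\Gamma)$ if $s\le1$, and at $(\Gamma,s^2/\Gamma)$ if $s\ge1$. Call this largest value $N(s)^2$, with $N(s)>0$.

The function $N$ is increasing, and $N(1)\ge1$. On each of $[1/\Gamma,1]$ and $[1,\Gamma]$, it has the form $a+bs^2$ or $(a+bs^2)^{1/2}$ with $a,b>0$, and so it is convex there. Since $r_3r_4\ge s^2/\xi$,
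$$
\Phi(r)\le\psi(s):=\left\{\frac{N(s)}{f(s/\sqrt\xi)}\right\}^2.
$$
A convex function divided by a positive affine function is quasiconvex. Hence, on any subinterval of either piece, $\psi$ is largest at an endpoint.

*Case 1: $\xi>\Gamma^2$.* Put $s_0=\sqrt\xi/\Gamma\in(1,\Gamma]$. If $s\le s_0$, then
$$\Phi(r)\le N(s_0)^2/f(1/\Gamma)^2=\psi(s_0).$$
If $s\ge s_0$, then $\Phi(r)\le\max\{\psi(s_0),\psi(\Gamma)\}$. These two numbers are the values of $\Phi$ on $\mathcal V$.

*Case 2: $\xi\le\Gamma^2$.* For $v\in[1,\Gamma^2]$, define
$$\chi(v)=\frac{N(\sqrt v)^2}{f(v/\xi)}.$$
Its numerator is convex in $v$, so $\chi$ is quasiconvex. By (A14), $\chi(1)\le\psi(1)$. Therefore
$$
\chi(v)\le K:=\max\{\psi(1),\chi(\Gamma^2)\},\qquad\text{where }\chi(\Gamma^2)=\frac{f(\Gamma)^2}{f(\Gamma^2/\xi)}.
$$
Put $s_1=\max(\sqrt\Gamma,\sqrt\xi)$. We show that $\Phi(r)\le K$ on each of three ranges of $s$.

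(a) Suppose that $s\le1$. By (A14),
$$
\psi(1/\Gamma)=\frac{f(1/\Gamma)^2}{f(\Gamma^{-1}\xi^{-1/2})^2}\le\frac1{f(\xi^{-1/2})^2}\le\psi(1).
$$
Hence $\psi(s)\le K$.

(b) Suppose that $1\le s\le s_1$. It suffices to bound $\psi(s_1)$. If $\xi\ge\Gamma$, then $\psi(s_1)=\chi(\xi)\le K$. If $\xi<\Gamma$, two applications of (A14) give
$$
f(\xi^{-1/2})^2\le f(\Gamma^{-1/2})^2f(\sqrt{\Gamma/\xi})^2\le f(1/\Gamma)f(\sqrt{\Gamma/\xi})^2.
$$
For the geometric mean, this is exactly the inequality $\psi(\sqrt\Gamma)\le\psi(1)$. The ratio of the arithmetic to the geometric mean of $f(\Gamma)$ and $f(s^2/\Gamma)$ is smaller at $s=\sqrt\Gamma$ than at $s=1$. So the inequality holds for the arithmetic mean as well.

(c) Suppose that $s>s_1$. Then $r_1r_2>\Gamma$, so $r_1,r_2>1$ and $\min(r_3,r_4)\le1$. Also $r_3r_4\ge s^2/\xi>1$, so $\max(r_3,r_4)>1$. By (A14),
$$f(r_3)f(r_4)\ge f(r_3r_4)\ge f(s^2/\xi).$$
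Hence $\Phi(r)\le\chi(s^2)\le K$.

If $\Gamma<\xi\le\Gamma^2$, the two terms that define $K$ are the values of $\Phi$ on $\mathcal V$. If $\xi\le\Gamma$, then
$$
f(\Gamma)f(\xi^{-1/2})^2\le f(\Gamma)f(1/\xi)\le f(\Gamma^2/\xi)f(1/\Gamma).
$$
The second inequality follows from (A2), because the two pairs of arguments have the same product and the second pair has at least as large a sum. Thus
$$\chi(\Gamma^2)\le \frac{f(\Gamma)f(1/\Gamma)}{f(\xi^{-1/2})^2}\le\psi(1).$$
So $K=\psi(1)$, which is the value of $\Phi$ at the single point of $\mathcal V$. ∎

**Proof of Theorem 2.** By relabeling the exposure, it suffices to find the supremum of $\mathrm{OR}(\pi)/\mathrm{COR}_0$.

*Validity.* By (A3), there is a random vector $r\in\mathcal R$ such that $M_i:=\pi_i/p_i^0=\mathbb Ef_\delta(r_i)$. The arithmetic–geometric mean inequality, Lemma A8 and the Cauchy–Schwarz inequality give
$$
\sqrt{M_1M_2}\le\mathbb E\,\frac{f_\delta(r_1)+f_\delta(r_2)}2\le\sqrt B\ \mathbb E\sqrt{f_\delta(r_3)f_\delta(r_4)}\le\sqrt{BM_3M_4}.
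$$
Hence $\mathrm{OR}(\pi)/\mathrm{COR}_0=\mathrm{OR}(M)\le B$.

For a binary confounder with $w=\mathbb P(U=1\mid T=1)$, the ratio equals $\Phi_w^{\rm bin}(p^1/p^0)$. This is at most $B^{\rm bin}$ by Lemma A8, the case $w=0$ being trivial.

*Optimality.* Take $r\in\mathcal V$, and note that $(r_1+r_2)/2>1\ge r_4$. If $r_4=1$, multiply $r_1$ and $r_4$ by $1-\eta$ for a small $\eta>0$. This preserves $\mathrm{OR}(r)=\xi$ and the bounds on the coordinates, and we let $\eta\to0$ at the end. We may therefore assume that $(r_1+r_2)/2>1>r_4$.

By the intermediate value theorem, there is a table $p$ with $p_1=p_2$ and $p\cdot r=1$. Define
$$
p^0=p,\qquad p^1=(p_1r_1,\ p_2r_2,\ p_3r_3,\ p_4r_4),\qquad p^2=(p_1r_2,\ p_2r_1,\ p_3r_3,\ p_4r_4).
$$
These are tables, and they satisfy the constraints in Assumptions 3 and 4. The weights $(1-\delta,\delta/2,\delta/2)$ give $\mathrm{OR}(\pi)/\mathrm{COR}_0=\Phi_\delta(r)$. The weights $(1-w,w,0)$ with $w\le\delta$ give $\Phi_w^{\rm bin}(r)$. Proposition 1 realizes both constructions, so neither constant can be reduced. ∎

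**Proof of Proposition 2.** Here $\mathcal V$ consists of $r=(\Gamma,\Gamma^{-1},\xi^{-1/2},\xi^{-1/2})$. For $0<w\le\delta$,
$$\Phi_w^{\rm bin}(r)<\Phi_w(r)\le\Phi_\delta(r)=B.$$
The first inequality holds because $r_1\ne r_2$, and the second holds because (3) increases in $\delta$. At $w=0$ we have $\Phi_0^{\rm bin}(r)=1<B$. The maximum over $w$ is attained, so $B^{\rm bin}<B$.

Next, $f_w(\xi^{-1/2})^2\ge1/\xi$, and
$$
f_w(\Gamma)f_w(1/\Gamma)=1+w(1-w)\frac{(\Gamma-1)^2}{\Gamma}\le\frac{(\Gamma+1)^2}{4\Gamma}.
$$
This gives the upper bound on $B^{\rm bin}$. In (3), the numerator of the fraction is at least $\delta\Gamma/2$ and the denominator is at most one. This gives the lower bound on $B$.

Finally, let $\kappa<B/B^{\rm bin}$. By Theorem 2(i), some table $\pi$ has $\overline{\mathrm{COR}}_0>\kappa B^{\rm bin}\,\mathrm{OR}(\pi)$. By Theorem 2(ii), the sharp upper bound for a binary confounder at that table is at most $B^{\rm bin}\,\mathrm{OR}(\pi)$. ∎
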